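# The Exact Exponent of Bandit Feature Selection under Approximate Factor Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit algorithms for feature selection examine only $m$ of $K$ features in each round, so omitted variables can make noise look like signal. We determine the cost of this restriction. Let the outcome depend on a fixed number $d$ of bounded features through a continuous function $f$. Assume that the features have an approximate factor structure, and that every other set of at most $d$ features predicts worse by a fixed gap. We define an integer $\tau(f)\le d$, the masking order of $f$. For every small enough gap and every $m$ above a constant, the worst-case number of rounds needed for exact recovery is $(K/m)^{\tau(f)}$, up to a factor $O(\log K)$. The lower bound holds for every base learner and reward function. The upper bound is attained by an algorithm that rewards dependence among features as well as importance. The exponent is 2 for additive and logistic models on the unit cube, 3 for Friedman's benchmark, and $d$ for the maximum of $d$ bits. In the logistic model, subsets chosen in advance require order $(K/m)^{\lfloor d/2\rfloor}$ rounds. Our constants do not depend on $K$ or $m$, but they are large and not explicit.

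## 1 Introduction

Consider a data generating process (DGP)

$$y=f(\mathbf z)+\epsilon,$$

where $\mathbf z$ consists of $d$ of $K$ candidate features. The task is to recover the index set $S^*$ of $\mathbf z$. One-shot methods and ordinary stability selection fit a model to all the features. Bandit methods use a small subset in each round and choose the next subset from past results. This saves computation, and it is unavoidable in online applications where only a few features of each observation can be measured.

The drawback is that most subsets omit true features. A noise feature can then act as a proxy, and a true feature can be hidden by an omitted one that cancels it. Wu [n.d.] documents the resulting false positives. That paper proves consistency of a top-two Thompson sampler under the strong identifiability assumption of Liu and Rockova [2021], which requires the reward to classify each feature correctly on average in every subset. It closes by asking which DGPs, learners and rewards satisfy this assumption, and whether conditions on the DGP itself can guarantee consistency.

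We determine, for each continuous $f$ of a fixed number of bounded features, how many rounds consistent selection takes in the worst case. We make two assumptions on the design. The first is a fixed identifiability gap. The second is that dependence among features comes from common factors of bounded complexity together with sparse local dependence. Correlations may be strong, and noise features may be proxies of the true ones.

The answer is governed by one integer. Roughly, the masking order $\tau(f)$ is the smallest $t$ for which no distribution can make every $t$ blocks of true features look like independent noise. If the gap is small enough and the subset size $m$ exceeds a constant, the number of rounds lies between constant multiples of

$$(K/m)^{\tau(f)}\qquad\text{and}\qquad (K/m)^{\tau(f)}\log K .$$

Three conclusions follow within this class of DGPs.

First, strong identifiability is neither attainable in general nor needed. When $\tau(f)\ge2$, no reward satisfies it throughout the class. Yet a bandit algorithm recovers $S^*$ with an error probability that decays exponentially in the number of rounds.

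Second, correlation affects different functions very differently. With independent uniform features, a linear function and the maximum of $d$ bits can both be handled by screening one feature at a time. With correlated features, the first costs order $K^2$ rounds and the second order $K^d$, up to logarithms and for fixed $m$.

Third, adaptivity can lower the exponent from about $d/2$ to 2. This happens already in logistic regression.

### 1.1 Related work

Bandit feature selection was developed by Durand and Gagné [2014] and Liu and Rockova [2021]. Stability selection is due to Meinshausen and Bühlmann [2010], and Beinrucker et al. [2016] combine it with random subsets of covariates. Among recent adaptive methods, Liu and Zheng [2026] prove exact selection for independent features and give illustrative theory for correlated ones. Le and Lin [2026] assume a reward margin similar to strong identifiability, and verify it for linear models whose noise features are orthogonal to the signals. The forward selection method of Azadkia and Chatterjee [2021] allows general dependence, but assumes that every insufficient set can be improved by adding one feature.

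Our observation model is known as limited attribute observation. For linear models, Foster et al. [2016] give regret bounds and computational hardness. Murata and Suzuki [2018] obtain a sample size linear in $K/m$ under restricted smoothness and strong convexity.

The closest characterization is the leap exponent of Abbe et al. [2023]. Joshi et al. [2024] show that it gives the exact statistical query complexity of support recovery for a given product distribution, and they separate adaptive from non-adaptive queries. Chandrasekaran and Klivans [2025] learn sparse functions under Markov random fields with randomly perturbed external fields. Our exponent is a worst case over dependent designs, with no perturbation. It can equal $d$ when the leap is 1.

We borrow several ideas. Conditioning on a few variables to remove dependence is the pinning argument of Montanari [2008] and Raghavendra and Tan [2012], and Bresler [2015] uses a related potential for greedy selection. Distributions with limited independence govern the hardness of constraint satisfaction [Austrin and Mossel, 2009, Feldman et al., 2015, Kothari et al., 2017]. Condition (M2) below is correlation immunity in the sense of Siegenthaler [1984]. To our knowledge, the masking order and the matching bounds are new.

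### 1.2 Outline

Section 2 defines the model and states the main theorem. Section 3 gives the lower bounds, and Section 4 gives the algorithm. Section 5 computes the exponent for common models and compares adaptive with random subsets. Section 6 discusses what remains open. All proofs are in the appendix.

## 2 Bandit Feature Selection with Omitted Variables

### 2.1 Set-up and notations

Fix $d$ and a closed set $\mathcal X\subseteq[0,1]$, such as $[0,1]$ or $\{0,1\}$. Let $\mathcal F$ be a set of continuous functions $f:\mathcal X^d\to[0,1]$, each depending on all $d$ coordinates. We assume that $\mathcal F$ is compact in the uniform norm. It may consist of a single function.

An observation is a pair $(\mathbf x,y)$ with $\mathbf x\in\mathcal X^K$ and

$$y=f(\mathbf z)+\epsilon,\qquad \mathbf z=(x_{k_1},\dots,x_{k_d}),\qquad S^*=\{k_1,\dots,k_d\}.$$

Given $\mathbf x$, the error is centered and sub-Gaussian with parameter 1. The function $f\in\mathcal F$, the indices and the law of $\mathbf x$ are unknown.

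In each round the agent plays a superarm $S\subseteq[K]$ with $|S|\le m$, and sees $(x_S,y)$ for a fresh observation. After at most $T$ rounds it reports a set $\hat S$. This is the online setting in Section 5.3 of Wu [n.d.].

### 2.2 Assumptions on the design

**Assumption 1 (Identifiability gap)** *For every $S\ne S^*$ with $|S|\le d$,*
$$E\,\mathrm{Var}(f(\mathbf z)\mid x_S)\ge\gamma .$$

This says only that $S^*$ is the best subset of its size, by a margin. A true feature may be completely determined by a larger group of noise features.

The next assumption is a nonparametric version of the approximate factor model of Chamberlain and Rothschild [1983]. A box is a product of intervals.

**Assumption 2 (Approximate factor structure)** *There is a latent random element $L$ such that, for every $\beta>0$:*

*(a) The random variables $P(x_B\in I\mid L)$, over all $|B|\le d$ and all boxes $I$, are covered by $N(\beta)$ balls of radius $\beta$ in $L^1$.*

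*(b) For every $s$ there is a graph on $[K]$ of maximum degree at most $\Delta(\beta,s)$ such that*
$$E\,\big|P(x_B\in I\mid L,x_{B'})-P(x_B\in I\mid L)\big|\le\beta$$
*for every box $I$, whenever $|B|\le d$, $|B'|\le s$, and $B,B'$ are disjoint with no edge between them.*

The integer-valued functions $N$ and $\Delta$ do not depend on $K$, and we take $\Delta$ nondecreasing in $s$. The agent knows neither $L$ nor the graphs.

For example, let $x_k=G_k(\lambda_k^TF+e_k)$, where $G_k$ is monotone and $F\in\mathbb R^r$ is independent of $(e_k)$. Take $L=F$. Then $P(x_B\in I\mid F)$ is a mixture of indicators of polyhedra with at most $2d$ faces. These form a VC class, whose $L^1$ covering numbers are bounded uniformly over all laws [Dudley, 1978]. Mixtures of finitely many centers also have a finite cover. So (a) holds with $N$ depending only on $r$ and $d$, for all loadings and distributions. Part (b) holds if the $e_k$ are independent or have a dependency graph of bounded degree.

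After a monotone rescaling, this covers both correlated designs simulated by Wu [n.d.]. The true features may themselves be factors, so that every noise feature is a proxy.

We write $\mathcal P_K=\mathcal P_K(\mathcal F,\gamma,N,\Delta)$ for the class of DGPs satisfying both assumptions.

### 2.3 The masking order

**Definition 2.1** *A $t$-mask for $f$ is a partition of $[d]$ into blocks, together with a law $Q$ on $\mathcal X^d$, such that for $\mathbf z\sim Q$:*

- *(M1) Any $t$ or fewer blocks are mutually independent.*
- *(M2) $E[f(\mathbf z)\mid z_U]=Ef(\mathbf z)$ whenever $U$ is a union of at most $t$ blocks.*
- *(M3) $f$ is not constant on $\prod_B\mathrm{supp}(z_B)$, the product of the supports of the blocks.*

*The masking order $\tau(f)$ is the smallest $t$ for which $f$ has no $t$-mask.*

Under (M1) and (M2), any $t$ blocks look like independent noise. Under (M3), it still matters which features are the true ones. For instance, let $f=(z_1+z_2)/2$, with $z_1$ a fair bit and $z_2=1-z_1$. Each feature alone is a fair bit unrelated to the outcome, but replacing one by an independent copy changes $f$. This is a 1-mask.

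A 0-mask always exists, and a $t$-mask is also a $(t-1)$-mask. Moreover, **a $t$-mask has more than $t$ non-constant blocks.** Otherwise $Q$ is a product by (M1), and $f$ is constant on its support by (M2) and continuity. Hence $1\le\tau(f)\le d$.

**Theorem 2.1 (Exact exponent)** *Let $\tau=\max_{f\in\mathcal F}\tau(f)$. There are $\gamma_0>0$ and a function $N_0$ with the following property. Suppose $0<\gamma\le\gamma_0$, $N\ge N_0$ and $\Delta\ge d$. Let $T^*$ be the least number of rounds in which some algorithm recovers $S^*$ with probability at least $2/3$ throughout $\mathcal P_K$. Then*

$$c\,(K/m)^{\tau}\;\le\;T^*\;\le\;C\,(K/m)^{\tau}\log K\qquad\text{for all } m_0\le m\le K,$$

*where $c,C,m_0>0$ do not depend on $K$ or $m$.*

*Proof:* Combine Propositions 3.1 and 4.1, taking $m_0\ge3d$. □

## 3 Limitations of Subset Selection

The lower bound hides a mask among many independent copies of its blocks. The difficulty is that a mask alone need not make $S^*$ identifiable. We therefore mix it with a second regime, which enforces Assumption 1 and reveals nothing about $S^*$.

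**Proposition 3.1 (Lower bound)** *There are $\gamma_0,c>0$ and $N_0$, depending only on $\mathcal F$, such that the following holds when $\gamma\le\gamma_0$, $N\ge N_0$, $\Delta\ge d$ and $K\ge3d$. Every algorithm that succeeds with probability at least $2/3$ throughout $\mathcal P_K$ needs $T\ge c(K/m)^\tau$. This remains true if the agent knows $f$, and each round reveals the exact law of $(x_S,y)$ together with any number of fresh observations.*

*Proof:* See Appendix A.1. □

The last sentence covers every base learner and every reward computed from the played features, even with unlimited data.

**Corollary 3.1 (No strongly identifiable reward)** *Under the conditions of Proposition 3.1, suppose $\tau\ge2$. No reward computed from the played features and the outcome has, throughout $\mathcal P_K$, mean above $1/2$ for true features and below $1/2$ for noise features in every superarm.*

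*Proof:* In the construction of Appendix A.1, the same feature $k$ is true in one DGP and noise in another, and $(x_k,y)$ has the same law in both. Play $S=\{k\}$. □

One might hope that using all features together lowers the exponent. For discrete features it does not, within the statistical query model of Kearns [1998]. There an algorithm submits functions $\phi(\mathbf x,y)\in[-1,1]$ and receives $E\phi$ up to an adversarial error $\nu$.

**Proposition 3.2 (Full-model methods)** *Under the conditions of Proposition 3.1, let $\mathcal X$ be finite. Recovering $S^*$ with probability at least $2/3$ requires at least $c'\nu^2K^\tau$ statistical queries, even for binary $y$. Here $c'>0$ depends only on $\mathcal F$.*

*Proof:* See Appendix A.2. □

## 4 A Consistent Bandit Algorithm

The algorithm keeps a retained set $A$, which it includes in every superarm during the search. It does not try to keep noise features out of $A$. Their role is to absorb the common factors.

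Round each feature to a grid of width $\eta$, and write $\bar x_k$ for the result. Let $\bar x_0$ be an unobserved bit with $P(\bar x_0=1\mid\mathbf x)=f(\mathbf z)$. The *table* of a set $S$ is the law of $(\bar x_0,\bar x_S)$. Its entries are the means of $y\,\mathbf 1\{\bar x_S=s\}$ and $(1-y)\mathbf 1\{\bar x_S=s\}$, so playing $S$ estimates it. For disjoint index sets $U$ and $V$, define

$$D_A(U,V)=E\,\big\|\mathrm{Law}(\bar x_U,\bar x_V\mid\bar x_A)-\mathrm{Law}(\bar x_U\mid\bar x_A)\otimes\mathrm{Law}(\bar x_V\mid\bar x_A)\big\|_1 .$$

Thus $D_A(\{0\},U)$ is an importance reward. When $U$ and $V$ are both sets of features, $D_A(U,V)$ rewards their dependence. Hats denote values computed from estimated tables.

---

**Algorithm 1** Retain-and-merge sampling

**Input:** order $t$; grid width $\eta$; accuracy $\alpha$; limits $w(\cdot)$.
**Output:** feature set $\hat S$.

1. Set $A\leftarrow\emptyset$.
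2. Start an epoch. Let the collection $\mathcal C$ of *clusters* consist of all singletons.
3. Repeat the following $d$ times.
   - **Play.** For every family of at most $t$ disjoint clusters whose union $U$ has at most $d$ features, estimate the table of $A\cup U$.
   - **Retain.** If some such $U$ has $\hat D_A(\{0\},U)>2\alpha$, add it to $A$ and go to step 2.
   - **Merge.** Consider each such family of two or more clusters. Add its union to $\mathcal C$ if $\hat D_A(U',U'')>2\alpha$ for every split into two nonempty subfamilies, with unions $U'$ and $U''$.
   - **Overflow.** Suppose the clusters containing some feature $k$ cover more than $w(|A|)$ features. Choose $w(|A|)+1$ of these features. For each, add to $A$ a cluster containing both it and $k$. Go to step 2.
4. List each cluster in increasing order. For each size, choose a maximal set of *representative* clusters whose estimated laws of $(\bar x_A,\bar x_B)$ are more than $\alpha$ apart in $\ell_1$. Let $R$ be the union of all representatives.
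5. Estimate the table of every $d$-subset $S$ of $R$. Return the $S$ with the largest estimate of $E\big[E(\bar x_0\mid\bar x_S)^2\big]$.

---

**Proposition 4.1 (Upper bound)** *For all $\gamma>0$, $N$ and $\Delta$, there are inputs with $t=\tau$ and constants $m_0,C$, depending only on $(\mathcal F,\gamma,N,\Delta)$, such that the following holds. For $m_0\le m\le K$ and $0<\delta<1/2$, Algorithm 1 returns $S^*$ with probability at least $1-\delta$ throughout $\mathcal P_K$, using at most*

$$C\,(K/m)^\tau\log(K/\delta)$$

*rounds. If $\tau=1$, Assumption 2 is not needed.*

*Proof:* See Appendix B.1. □

The idea is as follows. Merging turns local dependence into clusters. An overflow shows that some dependence is not local, so retaining the clusters involved must reveal information about the factors. This can happen only a bounded number of times.

In the last epoch, the true features split into clusters that approximately satisfy (M1) and (M2) given $\bar x_A$. Since no $\tau$-mask exists, (M3) approximately fails. Any clusters with the same conditional laws would therefore predict $f(\mathbf z)$ almost perfectly. By Assumption 1, only the true features can do so, and they must be among the boundedly many representatives.

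**Corollary 4.1 (Offline data)** *Under the same assumptions, Algorithm 1 recovers $S^*$ with probability at least $1-\delta$ from one sample of $O(\log(K/\delta))$ complete observations, in $O(K^\tau\log(K/\delta))$ operations. For binary $y$ it can be run with $O(K^\tau)$ statistical queries of constant tolerance.*

*Proof:* See the end of Appendix B.1. □

Some restriction on the design is necessary for this characterization.

**Proposition 4.2 (Assumption 2 cannot be dropped)** *For every $v\ge3$ there are a function $f$ of $d=\binom v2$ four-valued features, with $\tau(f)\le4$, and a gap $\gamma>0$ such that the following holds. Under Assumption 1 alone, with $K=dn^2$ and $n\ge3$, success with probability $2/3$ requires at least $(n/m)^v/3$ rounds. For fixed $m$ this is of order $K^{v/2}$.*

*Proof:* See Appendix B.2. □

## 5 Random Subsets versus Bandit Algorithms

We first compute the exponent for common models. An affine rescaling of $f$ into $[0,1]$ does not change $\tau(f)$. Below, $g$ is continuous and strictly increasing, and all component functions are continuous.

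**Proposition 5.1 (Masking orders)**

1. *If $f=g\big(\sum_{H\in\mathcal H}f_H(z_H)\big)$, then $\tau(f)\le\max_{H,H'\in\mathcal H}|H\cup H'|$. Interactions of order $q$ therefore give $\tau(f)\le2q$, and this value is attained.*
2. *Let $f=g\big(\sum_jf_j(z_j)\big)$ with every $f_j$ non-constant. If $\mathcal X=[0,1]$ and $d\ge2$, then $\tau(f)=2$. If $\mathcal X$ is finite and the sum is injective, then $\tau(f)=1$.*
3. *The function $10\sin(\pi z_1z_2)+20(z_3-\frac12)^2+10z_4+5z_5$ of Friedman [1991] has masking order 3 on $[0,1]^5$.*
4. *On $\{0,1\}^d$, the function $\mathbf 1\{\sum_jz_j\ge k\}$, with $1\le k\le d$, has masking order $\max(k,d-k+1)$.*

*Proof:* See Appendix C.1. □

The two Friedman functions used by Wu [n.d.] thus have exponents 3 and 2. Taking $k=1$ in part 4 shows that exhaustive search is unavoidable for the maximum of $d$ bits.

Call an algorithm *non-adaptive* if it chooses all its superarms, possibly at random, before seeing any data. Stability selection on random subsets of $m$ covariates is an example, whatever its learner and aggregation rule.

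**Proposition 5.2 (Value of adaptivity)** *Let $\mathcal X=[0,1]$, $d\ge2$, and $f(\mathbf z)=1/(1+\exp(-\sum_jz_j))$, with binary $y$. For small enough $\gamma$, $N\ge N_0$, $\Delta\ge d$ and $K>d$, every non-adaptive algorithm that succeeds with probability $2/3$ throughout $\mathcal P_K$ needs $c(K/m)^{\lfloor d/2\rfloor}$ rounds, where $c>0$ depends only on $d$.*

*Proof:* See Appendix C.2. □

On the same class, Algorithm 1 needs only $O((K/m)^2\log K)$ rounds once $m\ge m_0$.

## 6 Discussion

Under an identifiability gap and an approximate factor structure, the regression function alone determines the worst-case exponent of bandit feature selection. The optimal algorithm differs from existing ones in two ways. It keeps informative proxies instead of discarding them, and it rewards dependence among features.

The result has several limits. The sparsity and the gap are fixed. The constants, including the smallest permitted subset size $m_0$, come from a compactness argument and an iteration, so Algorithm 1 is not a practical procedure as stated. The exponent is a worst case, and a particular design may be much easier.

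It remains open whether a subset size proportional to $d$ suffices, and whether a Thompson sampler with a suitable reward attains $\tau(f)$. Proposition 4.2 shows that completely unrestricted designs have a different exponent, which we do not determine.

## References

Emmanuel Abbe, Enric Boix-Adserà, and Theodor Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. *Conference on Learning Theory*, 2023.

Per Austrin and Elchanan Mossel. Approximation resistant predicates from pairwise independence. *Computational Complexity*, 18, 2009.

Mona Azadkia and Sourav Chatterjee. A simple measure of conditional dependence. *The Annals of Statistics*, 49, 2021.

Andre Beinrucker, Ürün Dogan, and Gilles Blanchard. Extensions of stability selection using subsamples of observations and covariates. *Statistics and Computing*, 26, 2016.

Guy Bresler. Efficiently learning Ising models on arbitrary graphs. *Symposium on Theory of Computing*, 2015.

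Gary Chamberlain and Michael Rothschild. Arbitrage, factor structure, and mean-variance analysis on large asset markets. *Econometrica*, 51, 1983.

Gautam Chandrasekaran and Adam Klivans. Learning juntas under Markov random fields. *arXiv:2506.00764*, 2025.

Richard M. Dudley. Central limit theorems for empirical measures. *The Annals of Probability*, 6, 1978.

Audrey Durand and Christian Gagné. Thompson sampling for combinatorial bandits and its application to online feature selection. *AAAI Workshop on Sequential Decision-Making with Big Data*, 2014.

Vitaly Feldman, Will Perkins, and Santosh Vempala. On the complexity of random satisfiability problems with planted solutions. *Symposium on Theory of Computing*, 2015.

Dean Foster, Satyen Kale, and Howard Karloff. Online sparse linear regression. *Conference on Learning Theory*, 2016.

Jerome H. Friedman. Multivariate adaptive regression splines. *The Annals of Statistics*, 19, 1991.

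Nirmit Joshi, Theodor Misiakiewicz, and Nathan Srebro. On the complexity of learning sparse functions with statistical and gradient queries. *arXiv:2407.05622*, 2024.

Michael Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45, 1998.

Pravesh Kothari, Ryuhei Mori, Ryan O'Donnell, and David Witmer. Sum of squares lower bounds for refuting any CSP. *Symposium on Theory of Computing*, 2017.

Yuan Le and Xi Lin. Counterfactual advantage-guided Thompson sampling for high-dimensional feature selection. *arXiv:2612.42752*, 2026.

Xuhui Liu and Lili Zheng. Model-agnostic feature selection via LOCO-guided adaptive minipatch sampling. *arXiv:2609.24126*, 2026.

Yi Liu and Veronika Rockova. Variable selection via Thompson sampling. *Journal of the American Statistical Association*, 2021.

Nicolai Meinshausen and Peter Bühlmann. Stability selection. *Journal of the Royal Statistical Society B*, 72, 2010.

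Andrea Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19, 2008.

Tomoya Murata and Taiji Suzuki. Sample efficient stochastic gradient iterative hard thresholding method for stochastic sparse linear regression with limited attribute observation. *arXiv:1809.01765*, 2018.

Prasad Raghavendra and Ning Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *Symposium on Discrete Algorithms*, 2012.

Thomas Siegenthaler. Correlation-immunity of nonlinear combining functions for cryptographic applications. *IEEE Transactions on Information Theory*, 30, 1984.

Eddie (Yidi) Wu. Limitations and opportunities of bandit algorithms for feature selection. Manuscript, n.d.

# Appendix

## A Proofs for Results in Section 3

### A.1 Proof for Proposition 3.1

Choose $f\in\mathcal F$ with $\tau(f)=\tau$, and put $t=\tau-1$. Among the $t$-masks for $f$, choose one with the fewest non-constant coordinates, and call its law $Q$. Move each constant coordinate into its own block, which preserves (M1)–(M3). Let $B_1,\dots,B_p$ be the remaining blocks. By Section 2.3, $p\ge\tau$.

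**Lemma A.1 (Every non-constant coordinate matters)** *Let $J\subseteq B_1\cup\dots\cup B_p$ be nonempty. Let $\xi\in\mathcal X^J$ be independent of $\mathbf z\sim Q$, with $\mathrm{supp}(\xi)\supseteq\prod_i\mathrm{supp}(z_{B_i\cap J})$. Then $P\big(f(z_{-J},\xi)\ne f(\mathbf z)\big)>0$.*

*Proof:* Suppose not. By continuity, $f(v_{-J},c)=f(v)$ for all $v\in\mathrm{supp}(Q)$ and $c\in\mathrm{supp}(\xi)$. Fix one point $v^\circ\in\mathrm{supp}(Q)$.

For each such $c$, the law of $(z_{-J},c)$ satisfies (M1). It also satisfies (M2), because $f(z_{-J},c)=f(\mathbf z)$ almost surely. It has fewer non-constant coordinates than $Q$, so it violates (M3). Hence $f(\cdot,c)$ is constant on $\prod_B\mathrm{supp}(z_{B\setminus J})$. The constant is $f(v^\circ_{-J},c)=f(v^\circ)$, which does not depend on $c$.

Every point of $\prod_B\mathrm{supp}(z_B)$ has its $J$-part in $\mathrm{supp}(\xi)$ and its other part in the product above. So $f$ is constant there, contradicting (M3) for $Q$. □

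**The design.** Let $n=\lfloor K/d\rfloor\ge3$. Give each block $B_i$ a total of $n$ *slots*, each with one column for every coordinate of $B_i$. Give each constant coordinate a single column, and make all leftover columns constant.

A hidden vector $\mathbf h\in[n]^p$ marks one slot of each block. The set $S^*$ consists of the marked slots and the single columns. To generate $\mathbf x$, toss a fair coin.

- On heads, draw $\zeta\sim\mu$ and set every column for coordinate $j$ equal to $\zeta_j$.
- On tails, place a draw from $Q$ in $S^*$. Fill each unmarked slot of $B_i$ with an independent copy of $z_{B_i}$.

Finally draw $y\sim\mathrm{Bernoulli}(f(\mathbf z))$. Call the resulting law $P_{\mathbf h}$.

It remains to define $\mu$. A *transversal* is a set with exactly one column for each coordinate. On tails, the vector read from a transversal has one of finitely many laws, from a list that does not depend on $K$ or $\mathbf h$. Let $\mu$ be the average of these laws and of a product law $\mu_0$ with support $\mathcal X^d$.

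**Assumption 1 holds.** Suppose $S\ne S^*$, $|S|\le d$, and $f(\mathbf z)=\psi(x_S)$ almost surely for some measurable $\psi$.

If $S$ has no column for coordinate $j$, then under $\mu_0$ the value $f(\zeta)$ is almost surely a function of $\zeta_{-j}$. By continuity $f$ does not depend on coordinate $j$, a contradiction. So $S$ is a transversal.

The heads regime now gives $\psi=f$ almost surely under $\mu$. The tails law of $x_S$ is a component of $\mu$, so $f(x_S)=f(\mathbf z)$ almost surely on tails. Let $J$ be the set of coordinates that $S$ reads from unmarked slots. Their values are independent of $\mathbf z$, and their law is a product of marginals of the $z_{B_i\cap J}$. This contradicts Lemma A.1.

Hence $E\,\mathrm{Var}(f(\mathbf z)\mid x_S)>0$. Up to relabeling, the law of $(f(\mathbf z),x_S)$ comes from a finite list independent of $K$. The minimum $\gamma_0$ is therefore positive and independent of $K$.

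**Assumption 2 holds.** Let $L$ equal $\zeta$ on heads and a fixed symbol on tails. Given $L$, the set $S^*$, the unmarked slots and the leftover columns are mutually independent groups. Making each group a clique gives (b) with degree less than $d$.

For (a), each $P(x_B\in I\mid L)$ has the form $\mathbf 1\{\text{heads},\ \zeta\in I'\}+c\,\mathbf 1\{\text{tails}\}$, where $I'$ is a box in $\mathbb R^d$ and $c\in[0,1]$. Boxes form a VC class, so (a) holds with a function $N_0$ depending only on $d$. We take $N_0$ large enough to cover the constants in $[0,1]$ as well.

**Counting rounds.** Define $P_\emptyset$ like $P_{\mathbf h}$, except that on tails all slots are independent and $y$ is an independent $\mathrm{Bernoulli}(E_Qf)$ bit. This law does not depend on $\mathbf h$. By (M1) and (M2), if $S$ meets at most $t$ marked slots, then $(x_S,y)$ has the same law under $P_{\mathbf h}$ and $P_\emptyset$.

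Draw $\mathbf h$ uniformly. Couple the runs under $P_{\mathbf h}$ and $P_\emptyset$ until a superarm meets $\tau$ marked slots. The run under $P_\emptyset$ is independent of $\mathbf h$. Each of its superarms therefore meets $\tau$ marked slots with probability at most $\binom p\tau(m/n)^\tau$. Its output equals $S^*$ with probability at most $1/n$. Thus

$$\tfrac23\le 2^d\,T\,(m/n)^\tau+\tfrac13 .$$

Since $n\ge K/(2d)$, the bound follows. The argument used only equality of the laws of $(x_S,y)$, so it also covers the stronger feedback in the statement. □

### A.2 Proof for Proposition 3.2

Use the same laws. Since $\mathcal X$ is finite, $dP_{\mathbf h}/dP_\emptyset$ exists. It equals 1 on heads. On tails it is a fixed bounded function $\rho$ of $y$ and the $p$ marked slots.

Under $P_\emptyset$, the slots are independent given tails and $y$. Write the Hoeffding decomposition of $\rho$ in the slots, conditionally on $y$, as $\rho-1=\sum_{I\subseteq[p]}\rho_I$. Conditions (M1) and (M2) give $\rho_I=0$ for $|I|<\tau$.

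For fixed $I$, the $n^{|I|}$ placements of $\rho_I\mathbf 1\{\text{tails}\}$ are orthogonal in $L^2(P_\emptyset)$. By the Cauchy–Schwarz and Bessel inequalities, every query satisfies

$$\frac1{n^p}\sum_{\mathbf h}(E_{\mathbf h}\phi-E_\emptyset\phi)^2\le2^p\sum_{|I|\ge\tau}\|\rho_I\|_2^2\,n^{-|I|}\le C_1n^{-\tau}.$$

So $E_\emptyset\phi$ is a valid answer for all but a fraction $C_1/(\nu^2n^\tau)$ of the vectors $\mathbf h$. Give this answer whenever it is valid. As above, an algorithm making $q$ queries succeeds with probability at most $qC_1/(\nu^2n^\tau)+1/n$. □

## B Proofs for Results in Section 4

### B.1 Proof for Proposition 4.1

Put $t=\tau$. We may assume $\gamma\le1/4$, since otherwise the class is empty. We begin with a stable form of the statement that no $t$-mask exists.

**Lemma B.1 (Approximate masks)** *There is $\kappa\in(0,1]$ with the following property. Let $f\in\mathcal F$, let the grid width be at most $\kappa$, and fix a partition of $[d]$. Let $\mathbf z,\mathbf z'$ be jointly distributed in $\mathcal X^d$. Suppose that, for every union $U$ of at most $t$ blocks and every block $B$:*

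1. *The law of $\bar z_U$ is within $\kappa$ in $\ell_1$ of the product of the laws of its blocks.*
2. *$E\,|E[f(\mathbf z)\mid\bar z_U]-Ef(\mathbf z)|\le\kappa$.*
3. *The laws of $\bar z_B$ and $\bar z'_B$ are within $\kappa$ in $\ell_1$.*

*Then $E(f(\mathbf z)-f(\mathbf z'))^2<\gamma/2$.*

*Proof:* Otherwise there is a sequence of counterexamples with $\kappa\to0$. Pass to a subsequence on which the partition is fixed, the functions converge uniformly to some $f\in\mathcal F$, and the laws of $(\mathbf z,\mathbf z')$ converge weakly. In the limit, $E(f(\mathbf z)-f(\mathbf z'))^2\ge\gamma/2$.

A continuous test function differs from a function of the rounded variables by an amount tending uniformly to zero. Conditions 1 and 2 therefore give (M1) and (M2) in the limit. Condition 3 gives equality of the laws of $z_B$ and $z'_B$.

As $t\ge\tau(f)$, condition (M3) fails, so $f$ is constant on $\prod_B\mathrm{supp}(z_B)$. Both $\mathbf z$ and $\mathbf z'$ lie in this set almost surely. Hence $f(\mathbf z)=f(\mathbf z')$ almost surely, a contradiction. □

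**Choice of inputs.** By equicontinuity, choose $\eta\le\kappa$ so that every $f\in\mathcal F$ varies by at most $\sqrt{\gamma/2}$ on each grid cell. Let $M$ be the number of grid values, and set

$$\alpha=\frac{\gamma\kappa}{8d\,2^d},\qquad \beta=\frac{\alpha}{5M^d},\qquad w(a)=(a+1)\big(\Delta(\beta,a+d)+1\big)^d .$$

Allow at most $r_0=\lfloor(N(\beta)+1)/(4\beta^2)\rfloor$ restarts, and stop with an arbitrary output if this is exceeded. A restart increases $a=|A|$ by at most $d(w(a)+1)$. So $|A|$ never exceeds the constant $a^*$ obtained by iterating $a\mapsto a+d(w(a)+1)$ a total of $r_0$ times from zero. Put $m_0=2(a^*+td)$.

**Counting rounds.** Before each Play step, every feature lies in at most $2^{w(a^*)}$ clusters. Hence $|\mathcal C|=O(K)$.

Divide $\mathcal C$ into groups of at most $\lfloor(m-|A|)/(td)\rfloor$ clusters. This number is at least $m/(2td)$, so $O(K/m)$ groups suffice. For every $t$-tuple of groups, play their union together with $A$ for $n_0$ rounds. These superarms have size at most $m$ and cover all required tables.

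There are at most $d(r_0+1)$ Play steps. The set $R$ has bounded size, because the representatives form $\alpha$-packings of simplices of bounded dimension. The total number of rounds is therefore $O((K/m)^tn_0)$.

**Accuracy.** Estimate each table by sample means, and then take a nearest probability vector in $\ell_1$. There are $O(K^t)$ tables of bounded size, each estimated from observations drawn after it was chosen. Take $n_0=C_2\log(K/\delta)$. Sub-Gaussian concentration and a union bound make all tables accurate to $\alpha/4$ in $\ell_1$, with probability at least $1-\delta$. We work on this event.

Each $D_A$ is a 4-Lipschitz function of its table. To see this, fix a value of $\bar x_A$. Let two tables give it masses $a,b$ and conditional marginals $p_1,p_2$ and $q_1,q_2$. Then

$$a\,p_1\otimes p_2-b\,q_1\otimes q_2=(ap_1-bq_1)\otimes p_2+q_1\otimes\big((b-a)p_2+ap_2-bq_2\big).$$

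The right side has norm at most three times the distance between the tables at this value. Hence $|\hat D_A-D_A|\le\alpha$ throughout.

**Lemma B.2 (Clusters are dependent)** *If a cluster is split into nonempty sets $U$ and $V$, then $D_A(U,V)>\alpha$.*

*Proof:* Use induction on the order in which clusters are formed. If the split respects the merged family, the Merge test gives the claim. Otherwise it cuts an earlier cluster. The claim then follows from the induction hypothesis, since shrinking $U$ or $V$ cannot increase $D_A(U,V)$. □

**Lemma B.3 (Few restarts)** *The limit of $r_0$ restarts is not exceeded.*

*Proof:* Let $H_1,\dots,H_{N(\beta)}$ be the centers in Assumption 2(a), truncated to $[0,1]$. Put $H_0=f(\mathbf z)$ and

$$\Phi(A)=\sum_{i=0}^{N(\beta)}E\,\mathrm{Var}(H_i\mid\bar x_A).$$

Each term is nonincreasing in $A$, and $0\le\Phi\le(N(\beta)+1)/4$. We show that every restart adds a set $V$ for which, for some $i$,

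$$E\,\big|E[H_i\mid\bar x_A,\bar x_V]-E[H_i\mid\bar x_A]\big|\ge\beta. \tag{1}$$

The restart then reduces $\Phi$ by at least $\beta^2$, which proves the lemma.

For a Retain step, take $i=0$ and $V=U$. The left side of (1) is $D_A(\{0\},U)/2>\alpha/2\ge\beta$.

For an Overflow step, use the graph in Assumption 2(b) with $s=|A|+d$. At most $w(|A|)$ features lie within distance $d$ of $A\cup\{k\}$. So one of the chosen features, say $j$, lies farther away. Let $B$ be the added cluster containing $j$ and $k$.

Let $U$ be the connected component of $j$ in the subgraph induced on $B$, and put $V=B\setminus U$. Every element of $U$ is within distance $d-1$ of $j$. Thus $k\in V$, and $U$ is disjoint from and non-adjacent to $A\cup V$. By Lemma B.2,

$$\alpha<D_A(U,V)=\sum_uE\,\big|P(\bar x_U=u\mid\bar x_A,\bar x_V)-P(\bar x_U=u\mid\bar x_A)\big| .$$

Some term exceeds $\alpha/M^d=5\beta$. Its event $\{\bar x_U=u\}$ is a box. By parts (a) and (b) of Assumption 2, some $H_i$ satisfies

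$$E\,\big|P(\bar x_U=u\mid L,x_{A\cup V})-H_i\big|\le2\beta .$$

Conditional expectation is a contraction in $L^1$. Replacing the event by $H_i$ therefore changes each of the two conditional expectations by at most $2\beta$. This leaves (1). □

If $t=1$, no merge or overflow occurs, and only $H_0$ is used. We can then set $N=\Delta=0$ in the inputs and omit Assumption 2.

**Lemma B.4 (No true feature is lost)** *In step 4, $S^*\subseteq R$.*

*Proof:* Work in the last epoch, starting from the partition of $S^*$ into singletons. In each repetition of step 3, if some family of current blocks passes the Merge test, replace one such family by its union. The number of blocks can fall at most $d-1$ times. So in one of the $d$ repetitions no family of current blocks passes. Fix that partition. Its blocks are clusters.

Consider a family of $u\le t$ blocks, with union $U$. If $u\ge2$, some split of the family has $D_A\le3\alpha$. The same holds for its subfamilies. By induction on $u$, the conditional law of $\bar x_U$ given $\bar x_A$ is within $3\alpha(u-1)$ of the product of its block laws, in expected $\ell_1$ distance. Since no Retain step occurred, we also have

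$$E\,\big|E[f(\mathbf z)\mid\bar x_A,\bar x_U]-E[f(\mathbf z)\mid\bar x_A]\big|\le3\alpha/2 .$$

By maximality in step 4, each block $B$ has a representative $B'$ of the same size at estimated distance at most $\alpha$. Hence

$$E\,\big\|\mathrm{Law}(\bar x_B\mid\bar x_A)-\mathrm{Law}(\bar x_{B'}\mid\bar x_A)\big\|_1\le2\alpha .$$

Form $\mathbf z'$ by replacing each block of $\mathbf z$ with its representative, position by position.

Condition on $\bar x_A$, and add up all the discrepancies in conditions 1–3 of Lemma B.1. The sum has expectation at most $3d\,2^d\alpha+2d\alpha\le4d\,2^d\alpha=\gamma\kappa/2$. By Markov's inequality, the lemma applies to the conditional law except with probability at most $\gamma/2$. Since $f$ takes values in $[0,1]$,

$$E(f(\mathbf z)-f(\mathbf z'))^2<\gamma .$$

The vector $\mathbf z'$ is a function of at most $d$ features, all in $R$. By Assumption 1 these features are exactly $S^*$. □

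**The final choice.** Let $W(S)=E\big[E(\bar x_0\mid\bar x_S)^2\big]$, so that

$$W(S)=Ef(\mathbf z)^2-E\,\mathrm{Var}(f(\mathbf z)\mid\bar x_S).$$

The last term is at most $\gamma/2$ for $S^*$, by the choice of $\eta$. It is at least $\gamma$ for every other $d$-set, by Assumption 1.

The function $(a,b)\mapsto a^2/(a+b)$ has partial derivatives in $[-1,1]$ on the positive quadrant. So $W$ is 1-Lipschitz in the table, and it is estimated within $\alpha/4\le\gamma/8$. Step 5 therefore returns $S^*$. □

**Proof for Corollary 4.1.** With $O(\log(K/\delta))$ complete observations, a union bound makes the tables of all sets of at most $a^*+d$ features accurate simultaneously. The argument after the accuracy step is deterministic, so reusing the sample does no harm. The algorithm computes $O(K^\tau)$ tables, each in $O(\log(K/\delta))$ operations, and its other steps take $O(K^\tau)$ operations. For binary $y$, each table entry is one statistical query. □

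### B.2 Proof for Proposition 4.2

Index the coordinates by the edges of the complete graph on $v$ vertices. A value of a coordinate assigns one bit to each endpoint of its edge.

Let $G(\mathbf z)$ count the pairs of edges that assign different bits to a common vertex. When $G=0$, let $\chi\in\{0,1\}$ be the parity of the vertex bits. Otherwise put $\chi=0$. Let $f$ be $G+\chi/2$, scaled into $[0,1]$.

**The masking order is at most 4.** Suppose a 4-mask exists. The function $G$ is a sum of functions of two coordinates, so (M2) gives $\mathrm{Cov}(f,G)=0$. A larger value of $G$ implies a larger value of $f$. Hence $G$ equals a constant $c$ almost surely.

By (M1), $E(G-c)^2$ is also zero under the product of the block laws. So $G=c$ on the product of the supports. If $c>0$, then $f$ is constant there, contradicting (M3).

If $c=0$, all edges at a vertex with a non-constant bit must lie in one block. Any two vertices share an edge, so at most one block is non-constant. This is impossible for a 4-mask.

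**The design.** Make $n$ copies of each vertex, and one column for each edge and each choice of copies of its endpoints. Mark one copy of each vertex uniformly at random. Let $S^*$ consist of the columns joining marked copies.

On heads, draw $\zeta$ uniformly from $\mathcal X^d$, and let every column for edge $j$ equal $\zeta_j$. On tails, give all copies independent fair bits, conditioned on the marked bits having even parity. Each column shows its two bits. Draw $y\sim\mathrm{Bernoulli}(f(\mathbf z))$, so that $y=0$ on tails.

As in Appendix A.1, a set of at most $d$ columns that determines $f(\mathbf z)$ must be a transversal, and must determine it through $f$. A transversal other than $S^*$ involves an unmarked copy. On tails, flipping the bit of that copy turns a consistent even assignment into an inconsistent or odd one. So this transversal gives $f>0$ with positive probability, whereas $f(\mathbf z)=0$. Only finitely many configurations occur, so Assumption 1 holds with a gap independent of $n$.

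Compare with the law in which the tails bits are unconditioned and $y=0$ on tails. The two laws agree on every superarm that does not touch all $v$ marked copies. A fixed superarm touches them all with probability at most $(m/n)^v$. The coupling of Appendix A.1 gives $2/3\le T(m/n)^v+1/3$. □

## C Proofs for Results in Section 5

### C.1 Proof for Proposition 5.1

**Part 1.** Write $u=\sum_Hf_H(z_H)$, and suppose a $t$-mask exists with $t=\max|H\cup H'|$. By (M2), $\mathrm{Cov}(g(u),u)=0$. Since $g$ is strictly increasing, $u$ equals a constant $c$ almost surely.

Each term in the expansion of $(u-c)^2$ involves at most $t$ blocks. By (M1), its mean is unchanged under the product of the block laws. So $u=c$ on the product of the supports, contradicting (M3).

For attainment, let $f$ be the parity of $q$ bits plus the parity of $q$ other bits. The uniform law on strings of odd total weight, with singleton blocks, is a $(2q-1)$-mask.

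**Part 2.** Part 1 gives $\tau(f)\le2$. On $[0,1]$, the ranges of $f_1$ and $f_2$ are intervals of positive length. So we can choose $a,a',b,b'$ with
$$f_1(a')-f_1(a)=f_2(b')-f_2(b)>0 .$$
Let $(z_1,z_2)$ be uniform on $\{(a,b'),(a',b)\}$, and keep the other coordinates constant. With singleton blocks this is a 1-mask.

If the sum is injective, (M2) with $t=1$ makes $u$ constant as in part 1. Then $\mathbf z$ is constant, so (M3) fails.

**Part 3.** Part 1 gives $\tau(f)\le3$. Let $z_1,z_2$ be independent and uniform on $\{3/5,4/5\}$. Then $\sin(\pi z_1z_2)$ equals $\sin(9\pi/25)$ if $z_1=z_2$, and the different value $\sin(12\pi/25)$ otherwise.

Put $z_4=1-\sin(\pi z_1z_2)$, and keep $z_3$ and $z_5$ constant. The coordinates are pairwise independent and $f$ is constant. It is not constant on the product of the supports, so this is a 2-mask.

**Part 4.** Write $|\mathbf z|=\sum_jz_j$, and suppose a $t$-mask exists with $t=\max(k,d-k+1)$. By (M2), $\mathrm{Cov}(f,|\mathbf z|)=0$, which forces $f$ to be almost surely constant.

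The nonnegative polynomials $\binom{|\mathbf z|}{k}$ and $\binom{d-|\mathbf z|}{d-k+1}$ have degree at most $t$. They vanish exactly on $\{f=0\}$ and $\{f=1\}$, respectively. One of them has mean zero, and by (M1) it also has mean zero under the product of the block laws. This contradicts (M3).

For the lower bound, let $k\ge2$, and let $\delta_0,\delta_1$ be point masses. For small $p>0$ define

$$Q=\sum_{|H|\le k-1}p^{|H|}\bigotimes_{j\in H}(\delta_1-\delta_0)\otimes\bigotimes_{j\notin H}\delta_0 .$$

A string of weight $i\le k-1$ has mass $p^i(1+O(p))>0$, and all other strings have mass zero. Any $k-1$ coordinates are independent $\mathrm{Bernoulli}(p)$ variables. So $Q$, with singleton blocks, is a $(k-1)$-mask, and $\tau(f)\ge k$. This inequality is trivial for $k=1$. Exchanging zeros and ones gives $\tau(f)\ge d-k+1$. □

### C.2 Proof for Proposition 5.2

Put $n=d-1$ and $t=\lfloor d/2\rfloor-1$, so that $2t<n$. Let $\Pi$ be the space of multilinear polynomials of degree at most $t$ in $\mathbf b\in\{0,1\}^n$. Write $u=|\mathbf b|$.

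**Lemma C.1** *If $\psi\in\Pi$ is nonzero, then $\exp(u)\psi\notin\Pi$.*

*Proof:* Let $H$ index a monomial of $\psi$ of highest degree, with coefficient $c\ne0$. Write $\partial_H$ for the iterated difference in the coordinates of $H$, so that $\partial_H\psi=c$. The operator

$$\varphi\mapsto\partial_H\big(\exp(-|b_H|)\,\partial_{H^c}\varphi\big)$$

annihilates $\Pi$, because $|H^c|>t$. It sends $\exp(u)\psi$ to $c\,(\exp(1)-1)^{n-|H|}\ne0$. □

Take orthogonal complements with respect to counting measure. The complement of $\Pi^\perp+\exp(u)\Pi^\perp$ is $\Pi\cap\exp(-u)\Pi$, which is zero by the lemma. So there are $g_0,g_1\in\Pi^\perp$ with $g_1-\exp(u)g_0=1$.

Choose $\theta\in(0,1]$ small enough that $g_1-\exp(u+\theta)g_0>0$ everywhere. With $\sigma$ the logistic function, put $p=\sigma(u+\theta)$ and $p'=\sigma(u)$. Define the positive functions

$$q_0=\frac{(1-p')\,(g_1-\exp(u)g_0)}{p-p'},\qquad q_1=\frac{(1-p)\,(g_1-\exp(u+\theta)g_0)}{p-p'} .$$

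They satisfy

$$q_0p-q_1p'=g_1,\qquad q_0(1-p)-q_1(1-p')=g_0. \tag{2}$$

Since $g_0$ and $g_1$ each sum to zero, $q_0$ and $q_1$ have equal total mass. Normalize both to be probability vectors.

For $i=0,1$, define a law $P_i$ on $d+1$ features $(\mathbf b,s_0,s_1)$.

- With probability $1/2$, draw $\mathbf b\sim q_i$ and set $(s_0,s_1)=(\theta,0)$.
- Otherwise draw $\mathbf b$ uniformly, and independently draw $s_0=s_1$ uniformly from $\{0,\theta\}$.

Let $y\sim\mathrm{Bernoulli}(\sigma(u+s_i))$, and make all other features zero. The true features under $P_i$ are $(\mathbf b,s_i)$.

Assumption 1 holds with a gap depending only on $d$. Omitting a coordinate of $\mathbf b$ loses information in the second regime, and $(\mathbf b,s_{1-i})$ does not determine $s_i$. Assumption 2 holds with constant $L$ and one clique on the $d+1$ features.

By (2), the signed measure $P_0-P_1$ is a multiple of $g_y(\mathbf b)\,\mathbf 1\{(s_0,s_1)=(\theta,0)\}$. Since $g_0,g_1\in\Pi^\perp$, the two laws agree on every superarm containing at most $t$ coordinates of $\mathbf b$.

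Place the $d+1$ features at uniformly random distinct positions, and choose $i$ uniformly. A superarm chosen in advance contains more than $t$ coordinates of $\mathbf b$ with probability at most $2^d(m/K)^{t+1}$. If no superarm does, the data are independent of $i$, and the algorithm succeeds with probability at most $1/2$. Hence

$$\tfrac23\le\tfrac12+2^d\,T\,(m/K)^{\lfloor d/2\rfloor},$$

which proves the proposition. □
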